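# The Minimax Rate of Online Isotonic Regression at Every Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) found two laws for online isotonic regression on a finite poset $P$, one for curved losses and one for losses with a kink, both written in the order polynomial of $P$. We ask what lies between them, and whether the order polynomial governs every proper loss. For every modulus of continuity $\omega$, the largest minimax regret of a proper loss with that modulus is, up to absolute constants,

$$\sum_{k\ge0}2^k\,\omega(2^{-k})\,\min\Big\{A_P\big(\lfloor 1/\omega(2^{-k})\rfloor\big),\ \frac{T}{4^k}\Big\}.$$

Here $A_P(K)$ is the logarithm of the number of parity patterns of monotone maps $P\to\{0,\dots,K\}$. The order polynomial determines it within a factor of six, and the two known laws are the extreme cases of the formula. For an individual loss the order polynomial is not enough: reversing the order preserves it and can change the minimax regret by a factor of order $\sqrt{\log T}$. One polynomial-time learner, told neither the loss nor the horizon, attains the formula for all moduli. No learner can match the minimax regret of every individual loss up to a constant.

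## 1 Introduction

In online isotonic regression, a learner predicts labels at the points of a known finite poset and competes with the best monotone function in hindsight. Kotłowski, Koolen and Malek (2016) treated chains and proposed the number of monotone maps into a grid as the measure of complexity. Wang (2026) confirmed the proposal on product orders, and Anonymous (2026) on all posets.

Let $H_P(K)$ be the logarithm of the number of monotone maps $P\to\{0,\dots,K\}$. The last of these papers proves that the minimax regret is of order

$$\min\Big\{T,\ \inf_K\big[H_P(K)+T/K^2\big]\Big\}\qquad\text{and}\qquad\min\big\{T,\sqrt{T H_P(1)}\big\}$$

for squared loss and for absolute loss, respectively. The two laws have separate proofs and separate learners.

Every decision problem with a binary outcome induces a proper loss, which is a mixture of threshold decisions (Schervish, 1989). Squared loss spreads its thresholds evenly, and classification has only one. Between them are losses whose thresholds cluster differently at every scale, and neither law describes these.

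> *How does the minimax regret on a poset depend on the regularity of the loss, and does the order polynomial still determine it?*

It does for every regularity class, through one formula. For individual losses it does not.

### 1.1 Our Results

Theorem 1 gives the rate for every poset, horizon and modulus of continuity, with absolute constants. Its complexity measure counts monotone maps modulo two. This isolates the information at one scale, whereas $H_P$ accumulates it over all coarser scales.

Theorem 2 shows why the statement concerns classes of losses. Two posets with the same order polynomial can have minimax regrets of different orders under the same loss. Moreover, a learner that is not told the loss must lose a factor of order $\log\log T$ on some loss, even on one point.

The upper bound is attained by a single polynomial-time learner (Theorem 4). It locates its forecast by a binary search whose comparisons are learned separately. Separate comparisons would normally pay $H_P(1)$ each. An insertion inequality (Theorem 3) shows that any $K$ of them at one scale pay only $O(A_P(K))$ together.

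### 1.2 Related Work

Forecasting for all proper losses at once, on a one-point poset, is U-calibration (Kleinberg et al., 2023). Frongillo et al. (2026a) and Dewasurendra (2026) combine square-root regret for bounded losses with logarithmic regret for smooth ones. Frongillo et al. (2026b) come within a factor $O(\log T)$ of the optimal regret of every binary proper loss, unbounded ones included. Theorem 2(ii) shows that this factor cannot be made constant.

With a comparator class, the problem is online omniprediction. Okoroafor et al. (2025) obtain square-root rates, and Liu et al. (2026) study all mixable proper losses. We know of no earlier constant-factor law for general moduli, even on one point.

From Anonymous (2026) we take noise on chain prefixes, its maximization by minimum cuts, the translation argument for stability, and the mistake trees built from Linial & Saks (1985). Our comparisons use defensive forecasting (Chernov et al., 2010). Refining a forecast interval once it has been used enough appears in Huang et al. (2026). Parity patterns of monotone maps are the functions of bounded alternation, which go back to Markov (1958).

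## 2 Preliminaries

**Protocol and losses.** The poset $P$ has $n\ge1$ points. In round $t$ the learner sees $x_t\in P$, forecasts $p_t\in[0,1]$, and sees $y_t\in[0,1]$. Its regret is

$$R_T=\sum_{t\le T}\ell(p_t,y_t)-\inf_f\sum_{t\le T}\ell(f(x_t),y_t),$$

over isotonic $f:P\to[0,1]$. The minimax regret $R_T^*(P,\ell)$ is the infimum over randomized learners of the supremum over fixed sequences of $\mathbb ER_T$. The symbols $c$, $C$, $O$, $\lesssim$ and $\asymp$ involve only absolute constants.

Losses are real-valued, affine in $y$, and proper: $\ell(y,y)\le\ell(p,y)$. Adding a function of $y$ does not change the regret, so squared loss is included.

The *slope* of a loss is $M(p)=\ell(p,0)-\ell(p,1)$. For $p<p'$, the affine function $\ell(p',\cdot)-\ell(p,\cdot)$ is nonnegative at $p$ and nonpositive at $p'$. Hence $M$ is nondecreasing, and that function equals $(M(p')-M(p))(\vartheta-y)$ for some $\vartheta\in[p,p']$. Summing over fine partitions gives the threshold representation

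$$\ell(p',y)-\ell(p,y)=\int_{M(p)}^{M(p')}(\theta(v)-y)\,dv,\qquad\theta(v)=\inf\{z:M(z)>v\}.\tag{1}$$

Conversely, (1) defines a proper loss from any nondecreasing $M$.

The *mass* of $[a,b]$ is $m([a,b])=M(b)-M(a)$. We say that $v$ *belongs to* $[a,b]$ if $M(a)\le v<M(b)$, and then $\theta(v)\in[a,b]$. The divergence $D(z,p)=\ell(p,z)-\ell(z,z)$ is the integral of $|\theta(v)-z|$ over the $v$ between $M(z)$ and $M(p)$.

**Definition 1 (Modulus).** A modulus is a nondecreasing $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$ and $\omega(\delta)/\delta$ nonincreasing. The class $\mathcal L_\omega$ consists of the losses with $m(I)\le\omega(|I|)$ for every interval $I$.

By (1), $m([p,p'])$ is within a factor of two of $\max_y|\ell(p',y)-\ell(p,y)|$. Up to scaling, $\omega(\delta)=\delta$ gives the Lipschitz losses and $\omega\equiv1$ gives all bounded proper losses.

**Isotonic maps and parities.** A filter is an upward closed set, and an ideal is the complement of a filter. An isotonic function on a subposet extends to $P$ by taking maxima over the points below.

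**Definition 2 (Alternation Entropy and Rate).** Let $A_P(K)$ be the logarithm of the number of functions $F\bmod2$ with $F:P\to\{0,\dots,K\}$ isotonic. With $K_k=\lfloor1/\omega(2^{-k})\rfloor$, put

$$r_P(T;\omega)=\sum_{k\ge0}r_k,\qquad r_k=2^k\omega(2^{-k})\min\{A_P(K_k),T4^{-k}\}.$$

We usually drop the subscript $P$. Lemma 1 shows that

$$A(K)\le H(3K)-H(K)\le6A(K).\tag{2}$$

Let $d(K)$ be the largest size of a union of $K$ antichains. Greene & Kleitman (1976) proved that $d(K)$ is the minimum of $\sum_{\mathcal C}\min\{|\mathcal C|,K\}$ over chain partitions, and a minimizer is computable in polynomial time (Frank, 1980). We call the union of its $a$ chains of size at least $K$ the *$K$-core*. The set $X$ of remaining points satisfies $aK+|X|=d(K)$.

## 3 Minimax Rates

**Theorem 1 (Minimax Rate at Every Modulus).** *For every finite poset $P$, modulus $\omega$ and $T\ge1$,*

$$c\,r_P(T;\omega)\le\sup_{\ell\in\mathcal L_\omega}R_T^*(P,\ell)\le C\,r_P(T;\omega).$$

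For $\omega\equiv1$ the sum is of order $\min\{T,\sqrt{TH(1)}\}$. For $\omega(\delta)=\delta$, Lemma 1(b) gives $\sum_{k\le\kappa}A(2^k)\asymp H(2^\kappa)$, and the sum becomes the squared-loss law. Table 1 gives cases in between.

*Table 1: The rate for $\omega(\delta)=\delta^\alpha$, $0\le\alpha\le1$. Constants depend on $d\ge2$ in the second row and on $\alpha$ in the third.*

| Poset | $A(K)$ in the relevant range | Rate |
|---|---|---|
| chain, $n=T\ge2$ | $K\log T$ | $T^{1/(2+\alpha)}(\log T)^{(1+\alpha)/(2+\alpha)}$ |
| $[m]^d$, $m^{d-1}\le T\le m^{d+2}$ | $Km^{d-1}$ | $m^{d-1}(T/m^{d-1})^{1/(2+\alpha)}$ |
| antichain, $n\le T$, $\alpha<1$ | $n$ | $n(T/n)^{(1-\alpha)/2}$ |

**Theorem 2 (Individual Losses).**

*(i) For arbitrarily large $T$ there are a poset $P$ and a loss $\ell$ with $R_T^*(P,\ell)\ge c\sqrt{\log T}\,R_T^*(P^{\rm op},\ell)$. The reversed poset $P^{\rm op}$ has the same order polynomial as $P$.*

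*(ii) On one point, for every large $T$, there is a family of Lipschitz losses, each with $R_T^*\le C$, such that any single learner has $\mathbb ER_T\ge c\log\log T$ for some member of the family and some sequence.*

**Sketch of the lower bound in Theorem 1.** Two adversaries suffice. The first cuts $P$ into layers and hides a filter in each, which forces any single term $r_k$. The second hides independent points of a Cantor set at the points of a subposet. It collects all scales at once, but with $d$ in place of $A$. The inequality $A(K)\le3d(K)+\frac12A(4K)$ shows that together they account for the whole sum (Appendix B).

## 4 A Polynomial-Time Learner

### 4.1 Perturbed Isotonic Maps

Fix $K\le n$ and its core. Write $\langle z\rangle\in\{-1,0,1\}$ for the residue of an integer modulo three. For an isotonic $G:P\to\{0,\dots,J\}$ and a core chain $\mathcal C$, the *cut* $i_{\mathcal C,j}(G)$ is the number of points of $\mathcal C$ with $G<j$. With independent standard exponential variables, define the noise

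$$\xi(G)=\sum_{\mathcal C}\sum_{j=1}^J\xi_{\mathcal C,j,i_{\mathcal C,j}(G)}+\sum_{x\in X}\xi_{x,\langle G(x)\rangle}.$$

Given scores $\sigma_x(\rho)$ for $\rho\in\{-1,0,1\}$, put $\sigma(G)=\sum_x\sigma_x(\langle G(x)\rangle)$, and let $G^*$ maximize $\sigma(G)+\xi(G)$. By telescoping along levels and along chains, this objective is a constant plus a sum of weights over the pairs $(x,j)$ with $1\le j\le G(x)$. One minimum cut therefore finds $G^*$ (Picard, 1976).

**Definition 3 (Bettor).** A bettor with resolution $K$ and rate $\eta\le1/32$ starts with zero scores and wealth $V=1$. Shown $x_t$, it draws $n^2t^4$ independent samples of $\langle G^*(x_t)\rangle$, each with fresh noise and with $J$ uniform on $\{23,46,\dots,23K\}$. Its bet $\hat\mu_t$ is their average, and $\mu_t$ is their expectation. It then receives numbers $|z_t|\le w_t\le1$ and updates

$$V\leftarrow V(1+\eta z_t\hat\mu_t),\qquad\sigma_{x_t}(\rho)\leftarrow\sigma_{x_t}(\rho)+\eta z_t\rho-21\eta^2w_t|\rho|.$$

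### 4.2 Insertion

**Theorem 3 (Insertion).** *For each $K\le n$ there are a number $\Psi\lesssim A(K)$ and a measure $\pi$ on $P$ with $\pi(P)\le\Psi$ for which the following holds. Let $U_1\supseteq U_2\supseteq U_3\supseteq U_4$ be filters, $S=U_1\setminus U_4$ and $R=S\setminus(U_2\setminus U_3)$. Let $U$ be a filter or an ideal. At every time in every run of a bettor with resolution $K$,*

$$\sum_tz_t\mathbf 1_{U\cap R}(x_t)\le\frac{\log V+\pi(S)+\Psi/K}{\eta}+21\eta\sum_tw_t\big(\mathbf 1_{U\cap R}+\mathbf 1_{P\setminus S}\big)(x_t)+2\sum_t|\mu_t-\hat\mu_t|.$$

The cost $\pi(S)$ is additive over disjoint sets $S$, although the bettor does not know $S$. The proof inserts 23 levels into a maximizer and uses them to write $\mathbf 1_{U\cap R}$ into its residues on $S$. The noise it collected outside $S$ is kept, by relabeling the noise variables (Appendix C).

### 4.3 The Loss-Free Learner

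**Windows.** Let $\delta=2^{-k}$. A window of scale $k$ is a closed subinterval of $[0,1]$ of length $\delta$ or $3\delta/4$, with endpoints in $(\delta/4)\mathbb Z$. A left move deletes its top cell of length $\delta/4$, and a right move deletes its bottom cell. The result is a window of scale $k$ or $k+1$.

Each round starts at $[0,1]$. A window $W$ counts its arrivals $T_W$, including the current one, and keeps a debt $\Gamma_W$, defined below. It *admits* the round if

$$\Gamma_W+1\le|W|\,T_W,$$

and then chooses a move. Otherwise it *refuses*. The forecast is then its left endpoint if the last move was left, and its right endpoint if the last move was right.

**Moves.** A window has four accounts, indexed by the direction of a move and by whether the next window admits. Admissions can be computed before the move, so in each round one left account and one right account are *live*.

Each account holds a bettor for every power of two $K\le n$ and every $s\ge0$ with $8^s\delta\le2^{12}$. This bettor has rate $\eta_s=2^{-17}8^s\delta$ and prior weight $2^{-s}K/n$.

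Let $u_L$ and $u_R$ be the sums of $(\text{prior weight})\cdot V\eta_s\hat\mu_t$ over the two live accounts, and let $c_W$ be the midpoint of $W$. The window moves right with probability $\lambda$, where

$$(\lambda,q)=\begin{cases}(0,0)&\text{if }u_L\le0,\\(1,1)&\text{if }u_L>0\ge u_R,\\\big(u_L/(u_L+u_R),\,c_W\big)&\text{otherwise.}\end{cases}$$

When $y_t$ arrives, the live left account receives $w_t=1-\lambda$ and $z_t=w_t(y_t-q)$. The live right account receives $w_t=\lambda$ and $z_t=w_t(q-y_t)$.

**Debts.** The debt $\Gamma_W$ is the sum over the four accounts of

$$\max_U\sum_tw_t\big(\pm(y_t-c_W)-\delta/16\big)\mathbf 1_U(x_t).\tag{3}$$

The sum is over the past rounds in which the account was live. Left accounts use the plus sign and filters $U$; right accounts use the minus sign and ideals. Each maximum is one minimum cut.

The debt is nonnegative and grows by at most one per admitted round. Hence $\Gamma_W\le|W|T_W$ always, the window $[0,1]$ never refuses, and round $t$ is admitted only at scales $k\le\log_2t$.

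**Theorem 4 (Loss-Free Polynomial-Time Learning).** *For a loss $\ell$, let $N_k(\tau)$ count the dyadic intervals of length $2^{-k}$ with mass above $\tau$. For every $\ell$, every $T\ge1$ and every sequence, the learner satisfies*

$$\mathbb ER_T\lesssim\sum_{k\ge0}2^k\int_0^\infty\min\{A(N_k(\tau)),T4^{-k}\}\,d\tau.\tag{4}$$

*For $\ell\in\mathcal L_\omega$ this is $O(r_P(T;\omega))$. Round $t$ uses a number of arithmetic operations and random draws polynomial in $n$ and $t$.*

## 5 Discussion

The two known laws are the endpoints of one formula, whose unit is the alternation entropy at a single scale. Lipschitz losses weigh all scales equally, which is why the accumulated entropy $H_P$ appears for squared loss. A single threshold sees only $A_P(1)=H_P(1)$.

The results have three limits. Unbounded losses, such as log loss, are not covered. The guarantee holds in expectation for each loss and each fixed sequence. Running time is counted in real arithmetic. Theorem 2 also leaves two questions open: which invariant governs an individual loss, and exactly how much it costs not to know that loss.

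## A Tools

Disjoint, possibly empty sets $B_1,\dots,B_K\subseteq P$ are *layers* if no point of a later set lies below a point of an earlier one.

**Lemma 1 (Counting Bounds).** *Let $K\ge1$ and $J\ge0$.*

*(a) $A$ and $H$ are nondecreasing and subadditive, and do not increase on passing to a subposet. Also $A(K)\ge d(K)\log2$, and $A(K)\ge K\max\{\log2,\log(n/K)\}$ for $K\le n$.*

*(b) $H(2K)-H(K)\le A(2K)$ and $A(K)\le H(2J+K)-H(J)$. In particular (2) holds.*

*(c) If $Q\subseteq P$ is a union of $a$ chains, then $H_Q(J)\le A_P(2J)+2aJ\log2$.*

*(d) $A(K)\le3d(K)+\frac12A(4K)$.*

*(e) There are $K$ layers with $\sum_iH_{B_i}(1)\ge A(K)/3$.*

*Proof.* Each bound comes from encoding one family of maps by another.

(a) Subadditivity follows from $F=\min\{F,K\}+(F-K)_+$, and the claim on subposets from extension. A union of $K$ antichains has a strictly increasing rank with values in $\{0,\dots,K-1\}$. Adding any binary function to this rank gives an isotonic map, so every parity pattern on the union occurs. For $K\le n$ we have $d(K)\ge K$. Stepping up by one at any $K$ points of a linear extension gives $\binom nK\ge(n/K)^K$ patterns.

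(b) The map $F\mapsto(\lfloor F/2\rfloor,F\bmod2)$ is injective. For the second bound, fix one representative $F$ of each parity pattern. Then $(G,F)\mapsto2G+F$ is injective, where $G$ ranges over the isotonic maps into $\{0,\dots,J\}$. Finally, $H(4K)-H(K)\le A(4K)+A(2K)\le6A(K)$.

(c) On a chain, a map into $\{0,\dots,J\}$ is determined by its multiset of $J$ cuts, and adding two maps unites their multisets. So $(F,F')\mapsto F+F'$ is at most $4^{aJ}$-to-one on $Q$, and

$$2H_Q(J)\le H_Q(2J)+2aJ\log2.\tag{5}$$

Now use $H_Q(2J)\le H_Q(J)+A_P(2J)$.

(d) Let $Q$ be the $K$-core. Then $A(K)\le|X|\log2+H_Q(K)$. By (5) and (c), $H_Q(K)\le\frac12A(4K)+3aK\log2$.

(e) Let $E(J)$ be the largest value of $\sum_iH_{B_i}(1)$ over $J$ layers. The level sets of $\lfloor F/2\rfloor$ are layers, and $F\bmod2$ is isotonic on each. Hence $H(2J-1)-H(J-1)\le E(J)$ for $J\ge1$. By (b),

$$A(K)\le H(4K-1)-H(K-1)\le E(2K)+E(K).$$

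Keeping the best $K$ of $2K$ layers shows that $E(2K)\le2E(K)$. □

**Lemma 2 (Two Means).** *Let $z<z'$ in $[1/8,7/8]$ be equally likely values of a Bernoulli mean. Suppose a forecast $p$ depends on the mean only through $\nu$ labels, with $\nu(z'-z)^2\le1/20$. For nonnegative costs $e_z(p)$ and $e_{z'}(p)$, the expected cost under the true mean is at least $\frac14\inf_p(e_z(p)+e_{z'}(p))$. Moreover,*

$$D(z,p)+D(z',p)\ge\int_{M(z)}^{M(z')}\min\{\theta(v)-z,\,z'-\theta(v)\}\,dv.$$

*Proof.* The two label laws have Kullback–Leibler divergence at most $\frac{64}{7}\nu(z'-z)^2<\frac12$. By Pinsker's inequality their common part has mass at least $1/2$, which gives the first claim. For the second, each $v$ in the integral lies between $M(z)$ and $M(p)$ or between $M(p)$ and $M(z')$. □

## B Minimax Rates

Every adversary below draws an isotonic $f$ and gives labels with law $\mathrm{Ber}(f(x_t))$, all before play. The expected regret is at least the sum of the *excesses* $\mathbb ED(f(x_t),p_t)\ge0$. A schedule of queries can therefore be truncated or padded to $T$ rounds, keeping the excess of the rounds that are played.

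**Lemma 3 (Search in Layers).** *Let $B_1,\dots,B_K$ be layers. Let $I_1<\dots<I_K$ be intervals of lengths $\delta_i$ whose concentric triples are disjoint and lie in $[1/8,7/8]$. There is a schedule that spends $\lceil H_{B_i}(1)/2\rceil\lceil1/(180\delta_i^2)\rceil$ rounds on layer $i$, each with excess at least $m(I_i)\delta_i/4$.*

*Proof.* We walk down a mistake tree in each layer. By Anonymous (2026, Lemma 24), there is a complete binary tree of depth $\lceil H_{B_i}(1)/2\rceil$, with points of $B_i$ at its nodes, each of whose paths is realized by a binary isotonic function. Choose a path by fair coins. Let $f$ on $B_i$ be its function, with $0$ and $1$ replaced by the endpoints of the triple of $I_i$. This $f$ is isotonic on the union of the layers.

Query each node of the path $\lceil1/(180\delta_i^2)\rceil$ times. Its coin is independent of all earlier blocks, so Lemma 2 applies with $z'-z=3\delta_i$. The integrand there is at least $\delta_i$ for every $v$ belonging to $I_i$. □

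*Proof of Theorem 1.* The upper bound is Theorem 4. For the lower bound we force each single term, reduce the sum to antichain counts, and force the reduced sum. Write $R^*=\sup_{\ell\in\mathcal L_\omega}R_T^*(P,\ell)$ and $r^*=\max_kr_k$.

**One scale.** Fix $k$, and put $\delta=2^{-k}$ and $K=K_k\le1/\delta$. Take $K$ intervals of length $\delta/8$ with left endpoints $\frac14+\frac{i-1}{2K}$, and spread mass $\omega(\delta)/8$ uniformly on each.

An interval of length $\Delta\le\delta$ has mass at most $\Delta\omega(\delta)/\delta\le\omega(\Delta)$. A longer one has mass at most $(2K\Delta+2)\omega(\delta)/8\le\omega(\Delta)$. So this loss lies in $\mathcal L_\omega$. Lemmas 1(e) and 3 give

$$R^*\gtrsim\omega(\delta)\,\delta\min\{T,A(K)\delta^{-2}\}=r_k.$$

Thus $R^*\gtrsim r^*$.

**Reduction.** Let $k^\circ$ be the largest $k$ with $A(K_k)\le T4^{-k}$. The later terms at least halve at each step and sum to at most $2r^*$. If there is no such $k$, this bounds the whole sum and we are done.

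Let $k_a$ be the least $k$ with $K_k\ge4^a$, and let $L$ be the largest $a$ with $k_a\le k^\circ$. Since $1/\omega(2^{-k})$ at most doubles at each step,

$$\tfrac124^{-a}<\omega(2^{-k_a})\le4^{-a},\qquad k_{a+1}\ge k_a+2.$$

Hence $\beta_a=2^{k_a}4^{-a}$ is nondecreasing, and $\beta_LA(4^L)\le2r^*$.

The terms with $k_{a-1}\le k<k_a$ sum to at most $4\beta_aA(4^a)$. Those with $k_L\le k\le k^\circ$ sum to at most $8r_{k^\circ}$. Put $d_a=d(4^a)$. Lemma 1(d) and the monotonicity of $\beta_a$ give

$$\sum_{a\le L}\beta_aA(4^a)\le3\sum_{a\le L}\beta_ad_a+\frac12\sum_{a\le L}\beta_aA(4^a)+2\beta_LA(4^L).$$

Therefore

$$r_P(T;\omega)\lesssim r^*+\sum_{a\le L}\beta_ad_a.\tag{6}$$

**A Cantor loss.** Put $s_a=2^{-k_a}/16$ and

$$Z=\tfrac12+\sum_{a=0}^Ls_ae_a+s_L\upsilon.$$

The digits $e_a$ are uniform on $\{\pm\frac12,\pm\frac32\}$, the variable $\upsilon$ is uniform on $[-\frac12,\frac12]$, and all are independent. Since $s_{a+1}\le s_a/4$, the terms after digit $a$ total at most $s_a/2$ in absolute value. So the digits $e_0,\dots,e_a$ place $Z$ in one of $4^{a+1}$ nonoverlapping cells of length $s_a$. These cells lie in $[3/8,5/8]$ in lexicographic order.

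An interval of length $\Delta\in(s_{a+1},s_a]$ has probability at most $2\cdot4^{-a-1}\le4\omega(16s_{a+1})\le64\omega(\Delta)$. For $\Delta\le s_L$ the probability is at most $4^{-L-1}\Delta/s_L\le8\omega(\Delta)$. For $\Delta>s_0$ we have $1\le16\omega(\Delta)$. Thus $M(p)=\mathbb P(Z\le p)/64$ defines a loss in $\mathcal L_\omega$.

**Placing the points.** For each $i\ge0$ with $2^{-i}d_L\ge1$, let $a_i$ be the least $a$ with $d_a>2^{-i-1}d_L$. Choose a union $Y_i$ of $4^{a_i}$ antichains with $\lceil2^{-i-1}d_L\rceil$ points. On $Y=\bigcup_iY_i$ define

$$g(x)=\min\{a_i+i+1:x\in Y_i\},$$

and discard the points with $g(x)>L$. Then $|Y|\le2d_L\le3T4^{-k_L}$.

Along any chain of $Y$ we have $\sum4^{-g(x)}\le\sum_i4^{-i-1}\le1/3$. Let $b(x)$ be twice the largest such sum over chains with top $x$. The intervals $[b(x)-2\cdot4^{-g(x)},b(x)]$ lie in $[0,1]$, and for comparable points they are nonoverlapping and correctly ordered. Each contains a base-four interval of length $4^{-g(x)}$, which specifies a string of $g(x)$ digits.

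Let the values $f(x)$ be independent copies of $Z$ conditioned to begin with these strings. Then $f$ is isotonic on $Y$.

**The excess.** Consider the $\nu$-th query at $x$, with $\nu\le4^{k_L}$. Let $a\ge g(x)$ be least with $\nu\le4^{k_a}$. Pair the values of $e_a$ that differ by two, and condition on the pair and on the rest of the randomness in $f$. Two equally likely means remain, $2s_a$ apart.

The cell of the intermediate digit carries a symmetric law, and the midpoint of the two means lies in that cell. Half of its mass is therefore at distance at least $s_a/2$ from both means. Lemma 2 bounds the excess below by $c4^{-a}2^{-k_a}$.

These bounds are nonincreasing in $\nu$, and their sum over $\nu$ is of order $\sum_{a=g(x)}^L\beta_a$. There are at most $3T$ pairs $(x,\nu)$. Playing the $T$ pairs with the largest bounds, or all pairs if there are fewer, gives

$$R^*\gtrsim\sum_{a\le L}\beta_a\,|\{x\in Y:g(x)\le a\}|.$$

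Each $a$ has a unique $i$ with $2^{-i-1}d_L<d_a\le2^{-i}d_L$. The count in the last display is at least $d_a/2$ unless $a_i\le a\le a_i+i$. These exceptions contribute at most $\beta_Ld_L\sum_i(i+1)2^{-i}\lesssim r^*$ to $\sum_a\beta_ad_a$. Hence $\sum_a\beta_ad_a\lesssim R^*$, and (6) finishes the proof. □

## C The Insertion Inequality

*Proof of Theorem 3.* We bound a perturbed potential above by the wealth and below by an inserted map. Put

$$\Phi_J(\sigma)=\mathbb E\max_G\{\sigma(G)+\xi(G)\},\qquad\Phi=\frac1K\sum_{i=1}^K\Phi_{23i},\qquad\Psi=\max_{J\le23K}\Phi_J(0).$$

The noise variables used by a maximizer are almost surely unique, and they determine all its residues.

**Range.** The points of $X$ contribute at most $3|X|$ to $\Phi_J(0)$. On the core $Q$, each of $e^{H_Q(J)}$ maps collects $aJ$ distinct variables, and each variable has $\mathbb Ee^{\xi/2}=2$. So

$$\Phi_J(0)\le3|X|+2H_Q(J)+2aJ\log2.$$

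Lemma 1(a) and (c) give $\Psi\lesssim A(K)$.

**Stability.** Change the scores at one point $x$ by at most $\alpha$ each. We claim that the probability of each value of $\langle G^*(x)\rangle$ changes by a factor of at most $e^{4\alpha}$.

If $x\in X$, its residue is determined by which of its three noise variables is used. If $x$ lies on a core chain, the event $G(x)=j$ is determined by the cuts at levels $j$ and $j+1$, or by one of them when $j\in\{0,J\}$. So the residue event is a disjoint union of events of the form "the maximizer uses these one or two variables".

Suppose such an event occurs under one of the two score arrays, and add $2\alpha$ to those variables. Maps that use them all gain at least $2\alpha$ over every other map. The event then occurs under the other score array. This translation multiplies the noise density by at least $e^{-4\alpha}$, which proves the claim.

**Upper bound.** One update has $\alpha=2\eta w_t\le1/16$, so $e^{4\alpha}-1\le5\alpha$. The increase of $\Phi$ is at most the expected score increment of the new maximizer. Let $\chi=\mathbb E|\langle G^*(x_t)\rangle|\ge\mu_t^2$, computed before the update. By stability the increase is at most

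$$\eta z_t\mu_t-21\eta^2w_t\chi+5\alpha^2\chi\le\eta z_t\mu_t-(\eta z_t\mu_t)^2\le\log(1+\eta z_t\mu_t).$$

Summing over the rounds gives

$$\Phi(\sigma)-\Phi(0)\le\log V+2\eta\sum_t|\mu_t-\hat\mu_t|.\tag{7}$$

**Insertion.** Fix $J\in\{0,23,\dots,23(K-1)\}$ and $\iota\in\{0,1,2\}$, and let $G$ be a zero-score maximizer into $\{0,\dots,J\}$. Let $U'$ be $U$ if $U$ is a filter, and its complement otherwise. Put $e=2\cdot\mathbf 1_{U_2}+2\cdot\mathbf 1_{U_3}+\mathbf 1_{U'}$, and define

$$G'=\begin{cases}G+\iota&\text{outside }U_1,\\3\lceil G/3\rceil+3+3e+\mathbf 1_{U\cap R}&\text{on }S,\\G+21+\iota&\text{on }U_4.\end{cases}$$

On $S$, the isotonic function $e\le5$ determines $\mathbf 1_{U\cap R}$, so $3e+\mathbf 1_{U\cap R}$ is isotonic there. Also $G+3\le G'\le G+21$ on $S$. Hence $G'$ is an isotonic map into $\{0,\dots,J+23\}$.

On $S$ its residue is $\mathbf 1_{U\cap R}$. Outside $S$ its residue is uniform when $\iota$ is uniform. The average of $\sigma(G')$ over $\iota$ is therefore at least

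$$\Sigma=\eta\sum_tz_t\mathbf 1_{U\cap R}(x_t)-21\eta^2\sum_tw_t\big(\mathbf 1_{U\cap R}+\mathbf 1_{P\setminus S}\big)(x_t).$$

**Relabeling.** Let the *owner* of $\xi_{x,\rho}$ be $x$. Let the owner of $\xi_{\mathcal C,j,i}$ be the $i$-th point of $\mathcal C$ from the bottom; there is no owner if $i=0$. Let $\pi_J(x)$ be the expected total of the variables that $G$ uses and $x$ owns. Then $\pi_J(P)\le\Phi_J(0)$, and $\pi_J$ does not depend on $S$.

Build noise $\xi'$ for the range $J+23$ as follows.

- Move $\xi_{\mathcal C,j,i}$ to index $(\mathcal C,j+\iota,i)$ if it has no owner in $U_1$.
- Move it to $(\mathcal C,j+21+\iota,i)$ if its owner is in $U_4$.
- For $x\in X\setminus S$, move $\xi_{x,\rho}$ to $(x,\langle\rho+\iota\rangle)$.
- Fill all other indices with fresh variables.

The relabeling is deterministic and injective, so $\xi'$ has the correct law.

The map $G$ uses $(\mathcal C,j,i)$ exactly when $G<j$ at the $i$-th point and $G\ge j$ at the next, where these points exist. Since $G'\ge G+\iota$ everywhere and $U_4$ is a filter, $G'$ uses every moved variable that $G$ used. The remaining noise is nonnegative. Averaging over $\iota$, we obtain

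$$\Phi_{J+23}(\sigma)\ge\Sigma+\Phi_J(0)-\pi_J(S).$$

Now average over $J$, and let $\pi$ be the average of the $\pi_J$. This gives $\Phi(\sigma)\ge\Sigma+\Phi(0)-\Psi/K-\pi(S)$, which together with (7) is the theorem. □

## D The Learner

Put $\varphi(\gamma)=\gamma^{3/2}\mathbf 1\{\gamma\ge4\}$. Let $\mathrm{Err}_W$ be the sum of $2|\mu_t-\hat\mu_t|$ over all bets made in $W$.

**Lemma 4 (Debts).** *Let $j\ge1$ and let $F:P\to\{0,\dots,j\}$ be isotonic. There are $b_1,\dots,b_j\ge0$ with $\sum_ib_i\lesssim A(j)$ such that, for every $i$, every window $W$ of scale $k$, and at all times,*

$$\Gamma_W\le\frac{b_i}{\delta}+2^{-11}\delta\sum_{t\text{ admitted by }W}\varphi(|F(x_t)-i|)+\mathrm{Err}_W,\qquad\delta=2^{-k}.$$

*Proof.* We bound the wealths, then apply Theorem 3 on rings around level $i$.

In a round, the prior-weighted wealth of the window changes by $(y_t-q)((1-\lambda)u_L-\lambda u_R)$. This is nonpositive in each of the three cases of the rule. The prior weights total at most $16$, so every bettor has $V\le16\cdot2^sn/K$.

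The rule also gives $z_t\ge\pm w_t(y_t-c_W)$, with the sign of (3). It therefore suffices to bound $\sum_t(z_t-w_t\delta/16)\mathbf 1_U(x_t)$ in each account.

Let $K$ be the largest power of two at most $\min\{j,n\}$. Put $S_{i,s}=\{|F-i|<4^{s+1}\}$, with rings $R_{i,0}=S_{i,0}$ and $R_{i,s}=S_{i,s}\setminus S_{i,s-1}$. For every available $s$ with $S_{i,s}\ne\emptyset$, apply Theorem 3 to the bettor $(K,s)$ with $S=S_{i,s}$ and $R=R_{i,s}$. Consider a round with $\gamma=|F(x_t)-i|$.

- If $\gamma<4$, its only penalty is $21\eta_0w_t\mathbf 1_U(x_t)$. The margin $w_t\delta/16$ covers it.
- If $\gamma\ge4$, it is penalized only at the $s$ with $4^s\le\gamma$. The total is at most $24\cdot2^{-17}\delta\gamma^{3/2}w_t\le2^{-12}\delta\varphi(\gamma)w_t$.
- If it lies beyond every available ring, then $\delta\gamma^{3/2}>2^{12}$. Its own term is then $z_t\le w_t\le2^{-12}\delta\varphi(\gamma)w_t$.

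The weights $w_t$ sum to one over the accounts. This proves the inequality with

$$b_i=2^{19}\sum_{s:\,S_{i,s}\ne\emptyset}8^{-s}\Big(\log\frac{16\cdot2^sn}{K}+\frac\Psi K+\pi(S_{i,s})\Big).$$

A point lies in $S_{i,s}$ for at most $8\cdot4^s$ values of $i$. So $\sum_i\pi(S_{i,s})\le8\cdot4^s\Psi$, and at most $\min\{j,8\cdot4^sn\}\le16\cdot4^sK$ of these sets are nonempty. By Lemma 1(a),

$$\sum_ib_i\lesssim\sum_{s\ge0}2^{-s}\big(K\log(16n/K)+sK+\Psi\big)\lesssim A(K)\le A(j).\qquad\square$$

*Proof of Theorem 4.* We charge each threshold to the window that settles it. The margins leave a negative divergence term, which pays for the penalties in Lemma 4. Fix the sequence, the loss and an isotonic comparator $f$.

**Thresholds.** By (1), the regret against $f$ is the integral over $v\in[M(0),M(1))$ of

$$\sum_t(\theta(v)-y_t)\big(\mathbf 1\{M(p_t)>v\}-\mathbf 1_{U_v}(x_t)\big),\qquad U_v=\{x:M(f(x))>v\}.$$

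Each $U_v$ is a filter. Say that $v$ is *settled* in round $t$ at the last admitting window $W$ to which it belongs.

Suppose $W$ moves left. Then $v$ belongs to the deleted cell, or to the next window $W'$, which refuses. In both cases $M(p_t)\le v$, so the round contributes $(y_t-\theta(v))\mathbf 1_{U_v}(x_t)$. In the first case $\theta(v)\ge c_W+\delta/8$. In the second, $\theta(v)\ge c_W-\delta/2\ge c_W+\delta/8-2|W'|$. Since $|\theta(v)-p_t|\le\delta$, the contribution is at most

$$\Big(y_t-c_W-\frac\delta{16}-\frac{|\theta(v)-p_t|}{16}\Big)\mathbf 1_{U_v}(x_t),$$

plus $2|W'|$ in the second case. Right moves are symmetric, with the ideal $P\setminus U_v$.

For a given $v$ belonging to $W$, whether $v$ is settled there depends only on which account's move is drawn. Conditional expectation replaces the indicator of that draw by $w_t$. Each resulting sum is at most the corresponding maximum (3), and these maxima are nonnegative.

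Let $\Lambda_W$ be the final debt of $W$ plus $2|W|$ times its number of refusals. Integrating over $v$ bounds the expected regret against $f$ by

$$\mathbb E\Big[\sum_Wm(W)\Lambda_W-\frac1{16}\sum_tD(p_t,f(x_t))\Big].\tag{8}$$

At the last refusal, $|W|$ times the number of refusals is less than $\Gamma_W+1$. With $\Gamma_W^*$ the largest debt up to time $T$, we get

$$\Lambda_W\le\min\{3|W|T_W,\ 3\Gamma_W^*+2\}.\tag{9}$$

**One scale.** Divide the windows of scale $k$ into at most 16 families, by length and by left endpoint modulo $2\delta$. Windows of one family are at least $\delta$ apart, and a round arrives at no more than one of them.

Fix a family and $\tau>0$. Let $W_1<\dots<W_j$ be its windows of mass above $\tau$. Each is covered by two dyadic intervals of length $\delta$, and no such interval overlaps two of the windows. So $j\le N_k(\tau/2)\le1/\delta$.

Let $F(x)$ count the $W_i$ whose right endpoint is at most $f(x)$. This map is isotonic. By (9) and Lemma 4,

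$$\sum_i\Lambda_{W_i}\le C\min\Big\{\delta T,\frac{A(j)}\delta\Big\}+3\cdot2^{-11}\delta\sum_i\sum_{t\text{ admitted by }W_i}\varphi(|F(x_t)-i|)+3\sum_i\mathrm{Err}_{W_i}.\tag{10}$$

Integrate over $\tau$, and sum over families and scales. The left side becomes $\sum_Wm(W)\Lambda_W$. The first term on the right is bounded by a constant times the right side of (4).

**The penalties.** Let $W_i$ admit round $t$, with $\gamma=|F(x_t)-i|\ge4$. At least $\gamma-2$ of the windows $W_1,\dots,W_j$ lie between $p_t$ and $f(x_t)$. The $\nu$-th of them is at distance at least $\nu\delta$ from $p_t$, and $\sum_{\nu\le\gamma-2}\sqrt\nu\ge\gamma^{3/2}/5$.

Put $\Delta(v)=|\theta(v)-p_t|$. Let $D_{t,k}$ be the integral of $\sqrt{\delta\Delta(v)}\,\mathbf 1\{\Delta(v)\ge\delta\}$ between $M(p_t)$ and $M(f(x_t))$. A window $W$ is present for a set of $\tau$ of length $m(W)$. So for a fixed admitting window, the integral over $\tau$ of its term $\delta\varphi$ is at most $5D_{t,k}$.

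A geometric sum gives $\sum_kD_{t,k}\le4D(p_t,f(x_t))$. At most two windows of each scale admit a round. The penalties of round $t$ therefore total at most

$$3\cdot2^{-11}\cdot5\cdot2\cdot4\,D(p_t,f(x_t))\le\tfrac1{16}D(p_t,f(x_t)),$$

which the negative term of (8) cancels.

**Sampling and computation.** Round $t$ makes $O(n\log^2(2t))$ bets, each with $\mathbb E|\mu_t-\hat\mu_t|\le1/(nt^2)$. The error terms thus total $O(m([0,1]))$ in expectation, and the term $k=0$ of (4) absorbs them. This proves (4). The same count shows that a round uses polynomially many minimum cuts, each on $O(n^2)$ vertices.

**Moduli.** Let $\ell\in\mathcal L_\omega$. Then $N_k(\tau)=0$ for $\tau\ge\omega(2^{-k})$, and $\int N_k\,d\tau\le1$. Subadditivity gives $A(j)\le(1+j/K_k)A(K_k)$, so

$$\int_0^\infty A(N_k(\tau))\,d\tau\le\big(\omega(2^{-k})+1/K_k\big)A(K_k)\le3\,\omega(2^{-k})A(K_k).$$

The $k$-th term of (4) is therefore at most $3r_k$. □

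## E Individual Losses

*Proof of Theorem 2(i).* We align the sizes of antichains with the sizes of jumps of the slope. Reversal destroys the alignment.

Let $r\ge2$, $N=64^r$, $T=2^{20r}$ and $J=\sum_{g=1}^r4^g$. Divide $1,\dots,J$ into consecutive groups of sizes $4,16,\dots,4^r$. Let $P$ consist of antichains $B_1,\dots,B_J$, each entirely below the next, and let

$$M(p)=\sum_ia_i\mathbf 1\{p>\theta_i\},\qquad\theta_i=\frac14+\frac i{2J}.$$

For $i$ in group $g$, take $|B_i|=N2^{-g}$ and $a_i=2^{-g/2}$. Then $\sum_ia_i^2|B_i|=rN$.

Apply Lemma 3 with $I_i=[\theta_i,\theta_i+\delta_i]$ and $\delta_i=\sqrt{rN/T}/a_i\le1/(16J)$. The schedule has at most $\sum_i|B_i|\delta_i^{-2}=T$ rounds. Hence

$$R_T^*(P,\ell)\gtrsim\sum_i|B_i|a_i/\delta_i=\sqrt{rNT}.$$

On $P^{\rm op}$, use one expert for each sequence $0=i_0\le i_1\le\dots\le i_J\le J$. It assigns the jumps $i_{b-1}<i\le i_b$ to the $b$-th antichain from the bottom. At each point it runs the one-point learner of Theorem 4, clipped so that between $i_{b-1}$ and $i_b$ jumps lie below the forecast. Every isotonic comparator obeys the restrictions of some expert.

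The clipped loss is proper and has only the assigned jumps. Let $a_x^*$ be the largest jump assigned to the antichain of $x$, or zero if there is none. An interval shorter than $1/(2J)$ contains at most one jump. So (4) bounds the regret over the $T_x$ rounds at $x$ by $O(a_x^*\sqrt{T_x}+J^2)$.

Distinct antichains receive distinct jumps. Those of group $g$ whose largest jump is in group $g'$ therefore contribute at most

$$4^{\min\{g,g'\}}N2^{-g-g'}=N2^{-|g-g'|}$$

to $\sum_x(a_x^*)^2$. Going up $P^{\rm op}$, the index $g$ never increases and $g'$ never decreases. The pairs that occur thus have distinct differences, and $\sum_x(a_x^*)^2\le3N$.

There are at most $4^J$ experts, and their losses in a round differ by at most $J$. Randomized exponential weights over them costs $O(J\sqrt{JT})$. By Cauchy–Schwarz,

$$R_T^*(P^{\rm op},\ell)\lesssim\sqrt{NT}+nJ^2+\sqrt{J^3T}\lesssim\sqrt{NT}.$$

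The ratio is of order at least $\sqrt r\asymp\sqrt{\log T}$. The bijection $F\mapsto K-F$ shows that the two order polynomials agree. □

*Proof of Theorem 2(ii).* The curvature of the loss will decrease slowly away from a center $z\in[1/4,3/4]$. A learner that knows $z$ pays for one shell around it, and a learner that does not pays for all of them.

Put $\lambda_0=0$ and $\lambda_i=2^{2^i}/\sqrt T$. Let $r\asymp\log\log T$ be the largest $i$ with $\lambda_i\le1/8$. Let $M_z$ be continuous, with derivative $2^{-i}$ on the shell $\lambda_{i-1}<|p-z|<\lambda_i$ for $1\le i\le r$, and derivative zero beyond the last shell.

**Known center.** If $M$ is $\rho$-Lipschitz, then $D(p,p')\ge(M(p')-M(p))^2/(2\rho)$. Hoeffding's lemma then gives

$$\mathbb E_{y\sim\mathrm{Ber}(p)}\exp\big((4/\rho)(\ell(p,y)-\ell(p',y))\big)\le1.$$

For a continuous loss with this property, defensive forecasting has regret at most $(\rho/4)\log(1/\pi)$ against an expert of prior weight $\pi$ (Chernov et al., 2010). Convexity in $y$ extends this to labels in $[0,1]$. By clipping, the same holds on any subinterval that contains the experts' forecasts, with the Lipschitz constant of $M$ there.

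For $i=r,\dots,1$, define a learner $E_i$ on $[z+\lambda_{i-1},z+\lambda_r]$, where $\rho=2^{-i}$. It gives weight $1/2$ to $E_{i+1}$, if $i<r$. It shares weight $1/2$ among at most $2^{2^i}+1$ constants that form a $T^{-1/2}$-grid of $[z+\lambda_{i-1},z+\lambda_i]$, endpoints included.

Against a grid point of shell $i$, the learner $E_1$ has regret $O(\sum_{i'\le i}2^{-i'}+2^{-i}2^i)=O(1)$. Combine it with its mirror image at a further cost of $O(1)$. The best constant is the mean label, and the nearest grid point loses at most $1$ more in total. Hence $R_T^*\le C$.

**Unknown center.** Draw $z$ uniformly, and give labels with law $\mathrm{Ber}(z)$. For round $t$, choose a power of two $s\in[t^{-1/2}/16,t^{-1/2}/8]$. Tile $[1/4,3/4]$ by intervals of length $2s$, and within each pair the centers at distance $s$.

Any forecast is at least $s/2$ from one center of a pair. If $t>\lambda_i^{-2}$, its divergence under that center's loss is at least $2^{-i}s^2/8$. By Lemma 2 the excess of the round is at least $c2^{-i}/t$.

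For each $2\le i\le r$, the rounds with $\lambda_i^{-2}<t\le\lambda_{i-1}^{-2}$ thus contribute at least a constant. The expected regret, averaged over $z$ and the labels, is of order at least $r$. Some center and some sequence attain this average. □
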